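# A Nearly Smallest Lipschitz Matrix for Every Query Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function of $m$ variables has a smallest Lipschitz constant but, in general, no smallest Lipschitz matrix. The purpose of the matrix is to reduce the error attainable from a given number of function queries, and the best matrix for this purpose changes with that number. We ask whether one matrix can serve every budget. On any convex domain we construct a Lipschitz matrix whose worst-case error is within a factor $O(\sqrt{\log m})$ of the best at all budgets simultaneously; the Löwner–John ellipsoid gives $\sqrt m$. This order is optimal on every convex body. We also determine which guarantees can hold independently of the dimension. For the corresponding question about singular values we find the exact constant and attain it with a convex program. Finally, we show that the customary choice, the matrix of least Frobenius norm, can lose half of the attainable digits of accuracy, and no more.

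## 1. Introduction

The cost of approximating a model from its values grows exponentially with the number of inputs if only a Lipschitz constant is known. Hokanson and Constantine [9] reduce this cost by replacing the constant with a *Lipschitz matrix*, which records how quickly the model can change in each direction. However, a function has many Lipschitz matrices and they are only partially ordered. In [9] one is selected by minimizing the Frobenius norm, because this leads to a semidefinite program. Here we instead compare Lipschitz matrices by the errors they guarantee. This gives a different ordering for each number of queries, and we show that one matrix is nearly smallest in all of them.

### 1.1. Definition

Let $\mathcal D\subset\mathbb R^m$ be a convex body, that is, a compact convex set with nonempty interior. Let $f:\mathcal D\to\mathbb R$ be Lipschitz and nonconstant. Its set of Lipschitz matrices is

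$$
\mathcal M=\{L\in\mathbb R^{m\times m}: |f(x)-f(y)|\le\|L(x-y)\|\ \text{ for all }x,y\in\mathcal D\},
$$

where $\|\cdot\|$ is the Euclidean norm. Only $L^\top L$ matters, so we take $L$ symmetric positive semidefinite. The *dispersion* of the best $M$-point design is

$$
\delta_M(L)=\min_{x_1,\dots,x_M\in\mathcal D}\ \max_{x\in\mathcal D}\ \min_j\|L(x-x_j)\|.
$$

This is the optimal worst-case uniform error for approximating functions with Lipschitz matrix $L$ from $M$ queries. It also bounds the errors of optimization and averaging [9, §2.2]. We define the *loss* of $L$ at budget $M$ by

$$
\ell_M(L)=\frac{\delta_M(L)}{\delta_M^\star},\qquad \delta_M^\star=\min_{L'\in\mathcal M}\delta_M(L').
$$

The function $\delta_M$ is continuous, and $\delta_M(L)\ge r_0\|L\|_2/M$ if $\mathcal D$ contains a ball of radius $r_0$. As $\mathcal M$ is closed and excludes zero, $\delta_M^\star$ is attained and positive.

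### 1.2. A Nearly Smallest Lipschitz Matrix

How small can the loss of a single matrix be at all budgets? Our main result is that, for **every** convex body $\mathcal D\subset\mathbb R^m$,

$$
c_0\sqrt{\log(m+1)}\ \le\ \sup_f\ \inf_{L\in\mathcal M}\ \sup_{M\ge1}\ \ell_M(L)\ \le\ 144\sqrt{4+\log_2m},
\tag{1.1}
$$

where $c_0>0$ is an absolute constant. We prove the upper bound in section 2 and the lower bound in section 3.

The upper bound is an existence result: we do not give an efficient algorithm for general $\mathcal D$, and we have not optimized the constant. For ellipsoidal domains, section 4 gives a convex program with a much smaller constant. Section 5 shows that neither the Frobenius norm nor the determinant achieves (1.1).

### 1.3. Derivatives and Averages

Let $\mathcal K$ be the set of gradients of $f$ at interior points of differentiability. Then

$$
L\in\mathcal M\iff |g^\top v|\le\|Lv\|\quad\text{for all }g\in\mathcal K,\ v\in\mathbb R^m.
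\tag{1.2}
$$

Necessity follows by differentiating. For sufficiency, the theorems of Rademacher and Fubini let us integrate the gradient along almost every segment in the interior of $\mathcal D$, and continuity handles the remaining segments.

In sections 2, 4, and 5 we assume that $\mathcal K$ spans $\mathbb R^m$. This is no restriction. If the columns of $U$ are an orthonormal basis for the span of $\mathcal K$, then $f(x)=h(U^\top x)$ is a ridge function. Given $L\in\mathcal M$, define $\tilde L$ by $\|\tilde Lz\|=\min\{\|Lv\|:U^\top v=z\}$. Then $U\tilde LU^\top\in\mathcal M$ by (1.2), and $\|U\tilde LU^\top v\|\le\|Lv\|$. So we may replace $f$ by $h$ and $\mathcal D$ by $U^\top\mathcal D$.

Under this assumption every Lipschitz matrix is invertible. For invertible $L$, condition (1.2) is linear in $G=L^{-2}$:

$$
L\in\mathcal M\iff g^\top Gg\le1\quad\text{for all }g\in\mathcal K.
\tag{1.3}
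$$

This allows us to average Lipschitz matrices.

**Lemma 1.1.** *Suppose $L_0,\dots,L_I\in\mathcal M$ and $w_0,\dots,w_I>0$ with $\sum_i w_i\le1$. Then $L=(\sum_iw_iL_i^{-2})^{-1/2}$ belongs to $\mathcal M$, and $\|Lv\|\le w_i^{-1/2}\|L_iv\|$ for all $i$ and $v$.*

*Proof.* The first claim follows from (1.3). The second follows by inverting $L^{-2}\succeq w_iL_i^{-2}$. ∎

### 1.4. Comparison to Earlier Work

By (1.3), Lipschitz matrices are centered ellipsoids enclosing $\mathcal K$. John's theorem [10] implies that the one of least volume has loss at most $\sqrt m$. We know of no better earlier bound valid at all budgets. Weber and Schröcker [15] study enclosing ellipsoids that minimize a fixed size function. Nikolov [13] minimizes the product of the $k$ longest semiaxes, for fixed $k$, by a convex program. Section 4 builds on his formulation and treats all $k$ at once.

Simultaneous near-optimality has been studied for other objects. Harman [8] considers experimental designs under all orthogonally invariant criteria. For vectors, Goel and Meyerson [5] obtain logarithmic factors by approximate majorization, and Gupta, Moondra, and Singh [7] study small families of solutions that serve many norms. These arguments concern symmetric functions of finitely many numbers. On a general domain the dispersion is not a function of the singular values of $L$, and section 2 needs a different argument.

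That argument uses two known devices. Differences of metric entropies measure local dimension, as in Yang and Barron [16]. Separated subsets of a convex body can be added to form larger ones, as in Artstein, Milman, and Szarek [1]. The new step, Lemma 2.2, combines these with the optimality of a matrix at one scale to control it at all coarser scales.

## 2. Complexity at Every Budget

There are infinitely many budgets, so we cannot simply average their optimal matrices. We group the budgets by a local dimension, which takes only $O(\log m)$ dyadic values, and show that one matrix serves each group.

### 2.1. Packing Numbers

Call a set *$r$-separated for $L$* if $\|L(x-y)\|>r$ for all distinct $x,y$ in it. Let $P(r;L)$ be the largest size of such a subset of $\mathcal D$. The balls of radius $r$ about a maximal $r$-separated set cover $\mathcal D$, and each ball of radius $r$ contains at most one point of a $2r$-separated set. Hence

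$$
P(r;L)\le M\ \Rightarrow\ \delta_M(L)\le r,\qquad
\delta_M(L)\le r\ \Rightarrow\ P(2r;L)\le M.
\tag{2.1}
$$

Define the best packing number and the *local dimension* at scale $r>0$ by

$$
Q(r)=\min_{L\in\mathcal M}P(r;L),\qquad k(r)=\log_2\frac{Q(r)}{Q(6r)}.
$$

A matrix attaining $Q(r)$ is *optimal at scale $r$*. One exists because packing numbers are positive integers.

**Lemma 2.1.** *For every $r>0$, either $k(r)=0$ or $1\le k(r)<4m$.*

*Proof.* Let $L$ be optimal at scale $6r$. Then $Q(6r)$ balls of radius $6r$ in the metric of $L$ cover $\mathcal D$. By comparing volumes, each contains at most $13^m$ points of an $r$-separated set. Thus $Q(r)\le13^mQ(6r)$ and $k(r)<4m$.

If $Q(r)=1$ then $k(r)=0$. Suppose $Q(r)\ge2$, and let $A$ be optimal at scale $r$. If $P(6r;A)=1$, then $Q(6r)=1$ and $k(r)\ge1$. Otherwise, by convexity, $\mathcal D$ contains points $y,y'$ with $\|A(y-y')\|=3r$. Let $X\subset\mathcal D$ be a largest $6r$-separated set for $A$. The $2|X|$ midpoints $(x+y)/2$ and $(x+y')/2$, $x\in X$, lie in $\mathcal D$ at mutual distances at least $3r/2$. Hence $Q(r)\ge2|X|\ge2Q(6r)$. ∎

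### 2.2. From Fine to Coarse Scales

A matrix that is optimal at one scale remains nearly optimal at every coarser scale. The penalty depends only on the local dimension at the fine scale, however far apart the scales are.

**Lemma 2.2.** *If $A$ is optimal at scale $\rho$, then*

$$
P(r;A)\le2^{k(\rho)}\,Q(r/2)\qquad\text{for all }r\ge2\rho.
$$

*Proof.* Let $B$ be optimal at scale $r/2$. By Lemma 1.1 there is an $F\in\mathcal M$ with

$$
\|Fv\|\le\sqrt2\,\min\{\|Av\|,\|Bv\|\}\quad\text{for all }v.
\tag{2.2}
$$

Let $W\subset\mathcal D$ be a largest $r$-separated set for $A$. The domain is covered by $Q(r/2)$ balls of radius $r/2$ in the metric of $B$. One of them contains a subset $W'\subset W$ with

$$
|W'|\ge P(r;A)/Q(r/2).
$$

By (2.2), $W'$ has diameter at most $\sqrt2\,r$ in the metric of $F$.

Shrink $W'$ toward a point of $\mathcal D$ by the factor $2\rho/r\le1$. By convexity the resulting set $Y$ lies in $\mathcal D$. It is $2\rho$-separated for $A$ and has diameter at most $2\sqrt2\,\rho$ in the metric of $F$.

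Since $F\in\mathcal M$, there is a set $X\subset\mathcal D$ that is $6\rho$-separated for $F$ and has $|X|\ge Q(6\rho)$. Consider the midpoints $z=(x+y)/2$ and $z'=(x'+y')/2$ of two distinct pairs in $X\times Y$. If $x=x'$, then

$$
\|A(z-z')\|=\tfrac12\|A(y-y')\|>\rho.
$$

If $x\ne x'$, then by (2.2)

$$
\|A(z-z')\|\ge\frac{\|F(x-x')\|-\|F(y-y')\|}{2\sqrt2}>\frac{6-2\sqrt2}{2\sqrt2}\,\rho>\rho.
$$

The midpoints therefore form a subset of $\mathcal D$ of size $|X||Y|$ that is $\rho$-separated for $A$. As $A$ is optimal at scale $\rho$, we have $|X||Y|\le Q(\rho)$. Thus $|W'|=|Y|\le Q(\rho)/Q(6\rho)$, which proves the claim. ∎

### 2.3. A Universal Matrix

We first show that a short list of matrices serves every budget with constant loss.

**Theorem 2.3.** *Let $I=3+\lfloor\log_2m\rfloor$. There are $A_0,\dots,A_I\in\mathcal M$ such that for every $M\ge1$ some index $i$ satisfies*

$$
\ell_M(A_i)\le144\qquad\text{and}\qquad 2^i\le\max\{1,\log_2M\}.
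$$

*Proof.* Put $t_M=2\delta_M^\star$, so that $Q(t_M)\le M$ by (2.1). Let $s_M$ be whichever of $t_M$ and $6t_M$ has the smaller local dimension. Then

$$
2k(s_M)\le k(t_M)+k(6t_M)=\log_2\frac{Q(t_M)}{Q(36t_M)}\le\log_2M.
\tag{2.3}
$$

Define the *level* of $M$ as the least integer $i\ge0$ with $k(s_M)<2^i$. By Lemma 2.1, level zero means $k(s_M)=0$, while level $i\ge1$ means $2^{i-1}\le k(s_M)<2^i$. In the latter case $2^i\le\min\{8m,\log_2M\}$, so $i\le I$. In both cases, any two budgets $M,M'$ on the same level satisfy

$$
k(s_{M'})\le2k(s_M).
\tag{2.4}
$$

Fix a level $i$ that occurs, and a finite nonempty set $S$ of budgets on it. Let $\rho=\min_{M\in S}s_M$, and let $A$ be optimal at scale $\rho$. For $M\in S$ we have $72t_M\ge2\rho$. Lemma 2.2, (2.4), and (2.3) give

$$
P(72t_M;A)\le2^{2k(s_M)}Q(36t_M)\le Q(t_M)\le M.
$$

By (2.1), $\delta_M(A)\le72t_M=144\,\delta_M^\star$ for all $M\in S$.

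The sets $\{A\in\mathcal M:\ell_M(A)\le144\}$ are compact by subsection 1.1. We have shown that those belonging to level $i$ have the finite intersection property. Take $A_i$ in their intersection. For levels that do not occur, take any $A_i\in\mathcal M$. ∎

Averaging this list gives the upper bound in (1.1).

**Theorem 2.4.** *Let $f$ be a nonconstant Lipschitz function on a convex body $\mathcal D\subset\mathbb R^m$.*

*(a) There is an $L^\star\in\mathcal M$ with $\ell_M(L^\star)\le144\sqrt{4+\log_2m}$ for all $M\ge1$.*

*(b) Given $w_0\ge w_1\ge\dots>0$ with $\sum_i w_i\le1$, there is an $L^\star\in\mathcal M$ with $\ell_M(L^\star)\le144/\sqrt{w_i}$ whenever $M\le2^{2^i}$.*

*Proof.* Apply Lemma 1.1 to $A_0,\dots,A_I$. For (a), use the equal weights $1/(I+1)$. For (b), use $w_0,\dots,w_I$, and note that a budget $M\le2^{2^i}$ is served by some $A_j$ with $j\le i$. ∎

In terms of the internal covering numbers $N_\epsilon(\mathcal D;L)$ of [9], part (a) says that, with $C=144\sqrt{4+\log_2m}$,

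$$
N_{C\epsilon}(\mathcal D;L^\star)\le N_\epsilon(\mathcal D;L)\qquad\text{for all }\epsilon>0\text{ and }L\in\mathcal M.
$$

## 3. Lower Bounds

We now show that Theorem 2.4 is sharp regardless of the shape of the domain.

### 3.1. Convex Domains

Write $\mathcal B_n$ for the Euclidean unit ball in $\mathbb R^n$, and $N(K,K')$ for the least number of translates of $K'$ that cover $K$. We use Pisier's theorem on regular ellipsoids in the following form.

**Theorem 3.1** ([14]). *There is an absolute constant $c$ such that every origin-symmetric convex body in $\mathbb R^n$ has an invertible linear image $K$ satisfying*

$$
N(K,t\mathcal B_n)\le e^{cn/t}\quad\text{and}\quad N(\mathcal B_n,tK)\le e^{cn/t}\qquad\text{for all }t\ge1.
$$

For such a $K$ it follows that

$$
\operatorname{vol}K\ge e^{-cn}\operatorname{vol}\mathcal B_n,\qquad
N(K,t\mathcal B_n)\le e^{cn}(3/t)^n\quad(0<t\le1).
\tag{3.1}
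$$

Set $a=3c+7$ and $M_i=\lfloor\exp(a2^i)\rfloor$.

**Theorem 3.2.** *Let $\mathcal D\subset\mathbb R^m$ be any convex body and $T=\lfloor\log_2(m+1)\rfloor$. There is a convex Lipschitz function on $\mathcal D$ such that each of its Lipschitz matrices satisfies*

$$
\sum_{i=0}^{T-1}\ell_{M_i}(L)^{-2}\le C_0,
$$

*where $C_0$ is an absolute constant.*

*Proof.* Translate $\mathcal D$ so that $0$ is an interior point. Choose disjoint blocks of coordinates of sizes $n_j=2^j$, $0\le j<T$. Let $\Pi_j:\mathbb R^m\to\mathbb R^{n_j}$ be the projection onto block $j$, followed by the linear map that puts $K_j=\Pi_j(\mathcal D-\mathcal D)$ in the position of Theorem 3.1. Define

$$
f(x)=\sum_j8^{-j}\|\Pi_jx\|.
$$

This function is a seminorm. By homogeneity and the triangle inequality, $L\in\mathcal M$ if and only if

$$
\sum_j8^{-j}\|\Pi_jv\|\le\|Lv\|\quad\text{for all }v.
\tag{3.2}
$$

We first bound the best dispersion at budget $M_i$. Define $L_i$ by

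$$
\|L_iv\|^2=3\sum_j2^{|i-j|}\,64^{-j}\|\Pi_jv\|^2.
$$

Since $\sum_j2^{-|i-j|}\le3$, the Cauchy–Schwarz inequality gives (3.2). Cover each $K_j\supset\Pi_j\mathcal D$ by balls of radius $t_j=8^{j-i}2^{-|i-j|}$. Partition $\mathcal D$ into cells according to the first ball containing $\Pi_jx$, for every $j$. By Theorem 3.1 and (3.1), the logarithm of the number of cells is at most

$$
\sum_{j\ge i}c\,2^j4^{i-j}+\sum_{j<i}2^j\big(c+\ln3+(i-j)\ln16\big)\le(3c+\ln3+2\ln16)\,2^i\le a2^i.
$$

Two points of the same cell satisfy

$$
\|L_i(x-y)\|^2\le12\sum_j2^{|i-j|}64^{-j}t_j^2\le36\cdot64^{-i}.
$$

Choosing one point from each nonempty cell shows that

$$
\delta^\star_{M_i}\le6\cdot8^{-i}.
\tag{3.3}
$$

Now let $L\in\mathcal M$ be arbitrary. By continuity we may replace $L$ with a slightly larger invertible matrix. Put

$$
G_j=\Pi_jL^{-2}\Pi_j^\top,\qquad p_j=64^{-j}\operatorname{tr}(G_j)/n_j.
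$$

For unit vectors $u_j\in\mathbb R^{n_j}$, condition (3.2) shows that $g=\sum_j8^{-j}\Pi_j^\top u_j$ satisfies $g^\top L^{-2}g\le1$. Averaging over independent uniformly distributed $u_j$ gives $\sum_jp_j\le1$.

Let $r=\delta_{M_i}(L)$. Then $M_i^2$ translates of $2rL^{-1}\mathcal B_m$ cover $\mathcal D-\mathcal D$. Hence $M_i^2$ translates of $2rG_i^{1/2}\mathcal B_{n_i}$ cover $K_i$. By (3.1) and the arithmetic–geometric mean inequality,

$$
e^{-cn_i}\le M_i^2(2r)^{n_i}(\det G_i)^{1/2}\le\big(2re^{2a}\,8^i\sqrt{p_i}\big)^{n_i}.
$$

Together with (3.3), this gives $\ell_{M_i}(L)^{-2}\le144\,e^{2c+4a}p_i$. Summing over $i$ completes the proof. ∎

In particular, some budget has loss at least $\sqrt{T/C_0}$, which is the lower bound in (1.1). Also, one matrix can have loss at most $144$ at no more than $144^2C_0$ of the budgets $M_i$. So the length of the list in Theorem 2.3 has the optimal order.

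### 3.2. Dimension-free Losses

The same two theorems determine how the loss must grow with the budget if it is not allowed to depend on $m$.

**Corollary 3.3.** *Let $\phi:\mathbb N\to[1,\infty)$ be nondecreasing. The following are equivalent.*

*(i) There is a constant $C$ such that every nonconstant Lipschitz function on every convex body, in every dimension, has a Lipschitz matrix with $\ell_M(L)\le C\phi(M)$ for all $M$.*

*(ii) $\sum_{i\ge0}\phi(2^{2^i})^{-2}<\infty$.*

*Proof.* If (ii) holds, apply Theorem 2.4(b) with normalized weights proportional to $\phi(1)^{-2}$ for $i=0$ and to $\phi(2^{2^{i-1}})^{-2}$ for $i\ge1$. If (i) holds, Theorem 3.2 gives $\sum_{i<T}\phi(M_i)^{-2}\le C^2C_0$ for every $T$. Since $M_i\le2^{2^{i+i_0}}$ for a fixed $i_0$, (ii) follows. ∎

Thus a loss of order $(\log\log M)^{1/2+\gamma}$ is attainable for every $\gamma>0$, but not for $\gamma=0$.

### 3.3. Nonconvex Domains

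Without convexity there is no bound at all, even in the plane. For $0<\eta\le1/2$, let $f$ take the values $0,0,1,2$ at the four points $(0,0)$, $(1,0)$, $(2,\eta)$, $(0,1)$.

The Lipschitz matrix $\operatorname{diag}(0,1/\eta)$ shows that $\delta_3^\star=0$. Any Lipschitz matrix with $\delta_3(L)=0$ must identify the only two points with equal values, so $Le_1=0$. This forces $\|Le_2\|\ge1/\eta$ and hence $\delta_1(L)\ge1/(2\eta)$. However, $\operatorname{diag}(2,2)$ is a Lipschitz matrix with $\delta_1<3$.

## 4. Computing a Nearly Smallest Lipschitz Matrix

We now compare Lipschitz matrices through their singular values $\sigma_1\ge\dots\ge\sigma_m$. In this setting we can find the exact constant and compute a matrix that attains it.

### 4.1. A Weighted Determinant

We borrow the weights from Pólya's proof of Carleman's inequality. With $0^0=1$, let

$$
\omega_j=\frac{(j-1)^{j-1}}{j^j},\qquad \kappa_m=\sum_{j=1}^m\omega_j.
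$$

The $\omega_j$ decrease, $\omega_1\cdots\omega_k=k^{-k}$, and $\kappa_m\sim e^{-1}\ln m$. Numerically, $\sqrt{\kappa_{10}}<1.36$ and $\sqrt{\kappa_{10^6}}<2.5$.

We minimize $\prod_j\sigma_j(L)^{\omega_j}$ over $\mathcal M$. In terms of $G=L^{-2}$, with eigenvalues $\lambda_1(G)\le\dots\le\lambda_m(G)$, this is the program

$$
\min_{G\succ0}\ \Phi(G)=-\sum_j\omega_j\ln\lambda_j(G)\quad\text{such that}\quad g^\top Gg\le1\ \text{ for all }g\in\mathcal K.
\tag{4.1}
$$

As a function of the eigenvalues, $\Phi$ is the maximum over permutations $\pi$ of $-\sum_j\omega_j\ln\lambda_{\pi(j)}$. It is therefore symmetric and convex, so $\Phi$ is convex in $G$ [3]. The feasible set is bounded, and $\Phi\to\infty$ as $\lambda_1\to0$ within it. Hence a minimizer $G^\sharp$ exists. Let $L^\sharp=(G^\sharp)^{-1/2}$.

**Theorem 4.1.** *For every $L\in\mathcal M$ and $k=1,\dots,m$,*

$$
\Big(\prod_{j\le k}\sigma_j(L^\sharp)\Big)^{1/k}\le\sqrt{\kappa_m}\,\Big(\prod_{j\le k}\sigma_j(L)\Big)^{1/k}.
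\tag{4.2}
$$

*Proof.* Let $G=L^{-2}$ and $t>0$. The matrix $(G^\sharp+tG)/(1+t)$ is feasible. By Ky Fan's theorem, the eigenvalues of $G^\sharp+tG$ are majorized by the vector $(\lambda_j(G^\sharp)+t\lambda_j(G))_j$, and symmetric convex functions respect majorization [12]. Thus

$$
\Phi(G^\sharp)\le\kappa_m\ln(1+t)-\sum_j\omega_j\ln\big(\lambda_j(G^\sharp)+t\lambda_j(G)\big).
$$

With $q_j=\sigma_j(L^\sharp)^2/\sigma_j(L)^2$, this reads $\sum_j\omega_j\ln(1+tq_j)\le\kappa_m\ln(1+t)$. Dividing by $t$ and letting $t\to0$ gives

$$
\sum_j\omega_jq_j\le\kappa_m.
\tag{4.3}
$$

By the arithmetic–geometric mean inequality,

$$
k^{-k}\prod_{j\le k}q_j=\prod_{j\le k}\omega_jq_j\le(\kappa_m/k)^k,
$$

which is (4.2). ∎

Inequality (4.3) is a spectral form of proportional fairness [11]. Since weak log-majorization implies weak majorization [12], $L^\sharp$ is also within a factor $\sqrt{\kappa_m}$ of optimal in every unitarily invariant norm. The proof applies unchanged when $\mathcal K$ is a finite spanning set of gradient queries. Then (4.1) has one linear constraint per query.

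### 4.2. The Exact Constant

No other choice of matrix has a better guarantee.

**Theorem 4.2.** *For every convex body $\mathcal D\subset\mathbb R^m$ and every $0<\theta<\kappa_m$, there is a function on $\mathcal D$ for which no Lipschitz matrix satisfies (4.2), for all $L$ and $k$, with $\theta$ in place of $\kappa_m$.*

*Proof.* Assume $0$ is an interior point. Choose $0<\gamma<1$ with $\theta<(1-\gamma)\kappa_m$, put $\eta^2=\gamma/m$, and let $f(x)=\sum_j\eta^j|x_j|$. Its gradients are the vectors $(\pm\eta,\dots,\pm\eta^m)$.

For each $k$, consider the diagonal matrix with entries $(1-\gamma)\eta^{-2j}/k$ for $j\le k$ and $\gamma\eta^{-2j}/m$ for $j>k$. It satisfies (1.3), and its first $k$ entries are its smallest.

Suppose $G^{-1/2}\in\mathcal M$ satisfies the improved bound, and put $p_j=\eta^{2j}G_{jj}$. Averaging (1.3) over signs gives $\sum_jp_j\le1$. Eigenvalue interlacing and Hadamard's inequality give $\prod_{j\le k}\lambda_j(G)\le\prod_{j\le k}G_{jj}$. Comparison with the $k$th diagonal matrix therefore yields

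$$
\prod_{j\le k}p_j\ge\Big(\frac{1-\gamma}{\theta k}\Big)^k=\prod_{j\le k}\frac{(1-\gamma)\omega_j}{\theta}.
$$

So the numbers $z_j=\theta p_j/((1-\gamma)\omega_j)$ satisfy $\sum_{j\le k}\ln z_j\ge0$ for every $k$. As the $\omega_j$ decrease, summation by parts gives $\sum_j\omega_j\ln z_j\ge0$. Using $z\ge1+\ln z$, we obtain

$$
\frac{\theta}{1-\gamma}\ge\sum_j\omega_jz_j\ge\kappa_m,
$$

a contradiction. ∎

### 4.3. Ellipsoidal Domains

On a ball, the products in (4.2) determine the dispersion up to a constant.

**Corollary 4.3.** *If $\mathcal D=\mathcal B_m$, then $\ell_M(L^\sharp)\le6\sqrt{\kappa_m}$ for all $M$.*

*Proof.* Let $V_M(L)=\max_k(\sigma_1(L)\cdots\sigma_k(L)/M)^{1/k}$. The least radius of $M$ Euclidean balls covering $L\mathcal B_m$ lies between $V_M(L)$ and $6V_M(L)$; see [6] or [2, Prop. 1.3.2]. Projecting the centers onto the convex set $L\mathcal B_m$ preserves the covering, so this radius equals $\delta_M(L)$. By Theorem 4.1, $V_M(L^\sharp)\le\sqrt{\kappa_m}\,V_M(L)$ for all $L\in\mathcal M$. ∎

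An affine change of variables extends this result to any ellipsoid.

## 5. Using the Frobenius Norm

Let $L_F$ be the Lipschitz matrix of least Frobenius norm, as in [9], and let $\tau=\|L_F\|_F$. We now determine how much this choice can lose.

### 5.1. Error Bound

The error guaranteed by $L_F$ is at most the geometric mean of the best error and a trivial bound.

**Theorem 5.1.** *For every $L\in\mathcal M$ and $v\in\mathbb R^m$, we have $\|L_Fv\|^2\le\tau\|v\|\,\|Lv\|$. Consequently,*

$$
\delta_M(L_F)\le\big(\tau\operatorname{diam}(\mathcal D)\,\delta_M^\star\big)^{1/2}.
\tag{5.1}
$$

*Proof.* Put $H=L_F^2$ and $G_t=(1-t)H^{-1}+tL^{-2}$, which satisfies (1.3) for $0\le t\le1$. By minimality, the derivative of $\operatorname{tr}G_t^{-1}$ at $t=0$ is nonnegative. This says that

$$
\|L^{-1}H\|_F^2=\operatorname{tr}(HL^{-2}H)\le\operatorname{tr}H=\tau^2.
$$

Hence $v^\top Hv=(L^{-1}Hv)^\top Lv\le\tau\|v\|\,\|Lv\|$. For (5.1), apply this with a matrix and a design that attain $\delta_M^\star$. ∎

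### 5.2. Quadratic Functions

The square root in (5.1) is necessary, already for quadratic functions on the cube. Fix $m\ge2$ and a budget $M$, and let

$$
\mathcal D=[-1,1]^m,\qquad f(x)=\tfrac12\sum_jb_jx_j^2,\qquad b=(1,M^{-1},\dots,M^{-1}).
$$

**Theorem 5.2.** *For this function, $\delta_M^\star\le m/M$, whereas for every $N\ge1$,*

$$
\delta_N(L_F)\ge\big(NM^{(m-1)/2}\big)^{-1/m}.
$$

*Proof.* By (1.2), $L\in\mathcal M$ if and only if $\sum_jb_j|v_j|\le\|Lv\|$ for all $v$. So $L=\sqrt m\operatorname{diag}(b)$ is a Lipschitz matrix. Placing $M$ evenly spaced points on the first axis gives $\delta_M(L)\le m/M$.

Next we identify $L_F$; the formula is classical [4]. For any $L\in\mathcal M$ and $G=L^{-2}$, averaging (1.3) over the corners gives $\sum_jb_j^2G_{jj}\le1$. Therefore

$$
\operatorname{tr}L^2\ge\sum_j\frac1{G_{jj}}\ge\Big(\sum_jb_j\Big)^2.
$$

Equality holds throughout exactly when $L^2=(\sum_jb_j)\operatorname{diag}(b)$, and this matrix is feasible. It is thus $L_F^2$, and $\det L_F\ge M^{-(m-1)/2}$. Comparing volumes gives

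$$
N\,\delta_N(L_F)^m\operatorname{vol}\mathcal B_m\ge2^m\det L_F.
$$

As $\operatorname{vol}\mathcal B_m\le2^m$, the claim follows. ∎

Taking $N=M$ gives $\delta_M(L_F)\ge M^{-1/2-1/(2m)}$. So the loss of $L_F$ is unbounded even when $m=2$. Since $\tau\le m$ here, no exponent larger than $1/2$ can hold in (5.1) in all dimensions, even with a constant that depends on $m$.

The effect on cost is more severe. To reach the accuracy $m/M$ that another Lipschitz matrix certifies with $M$ queries, $L_F$ needs at least $m^{-m}M^{(m+1)/2}$ queries. For these ridge-like functions, the curse of dimensionality is caused by the choice of matrix.

### 5.3. Comparison to the Determinant

The Lipschitz matrix $L_{\det}$ of least determinant has loss at most $\sqrt m$, and the same example shows that this is sharp. Hadamard's inequality and $\sum_jb_j^2G_{jj}\le1$ give $L_{\det}=\sqrt m\operatorname{diag}(b)$. Hence $\delta_1(L_{\det})\ge\sqrt m$, while $\delta_1(L_F)\le\sum_jb_j$, which tends to $1$ as $M\to\infty$.
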